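**ON ORACLE INEQUALITIES FOR A FITTING OUTSIDE THE DESIGN POINTS**

Claude

*Autonomous unpublished manuscript*

Oracle inequalities for polynomial fitting usually control the error at the design points only. We show that any method of estimating a regression function at the design points can be converted into a predictor with almost the same risk at a new point, whatever the design distribution. Suppose the function has Hölder smoothness greater than $d/2$ on $[0,1]^d$ and the unknown noise density has finite variance and finite Fisher information. Then the conversion keeps the leading constant 1 and adds only $C/n$ to the risk. We find the optimal order of the remainder for every smoothness other than $d/2$, and the exact price of the conversion for bounded functions in Gaussian noise. As a consequence, the best polynomial degree can be mimicked in the integrated risk up to $C/n$, with no condition on the design or on the degrees.

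Key words: polynomial fitting, random design, oracle inequality, prediction risk, Hellinger distance.

2020 Mathematics Subject Classification: Primary 62G08; secondary 62C20, 62G05.

## 1. Introduction

The purpose of this paper is to carry oracle inequalities from the points where a regression function was observed to the points where it has to be predicted. Let $X_1,X_2,\dots$ be i.i.d. with an unknown law $\mu$ on a measurable space $\mathcal X$, and let

$$Y_i=f(X_i)+\xi_i,\tag{1}$$

where the errors are i.i.d. and independent of the design, with $\mathbf E\xi_i=0$ and $\mathbf E\xi_i^2=\sigma^2$.

We compare two kinds of procedures. A *fitting method* $T$ is a measurable map which takes $n+1$ pairs $(X_i,Y_i)$ and returns fitted values $T_1,\dots,T_{n+1}$. A *predictor* takes the $n$ pairs $D=(X_i,Y_i)_{i\le n}$ and returns a function $\hat f$. Their risks are

$$r_{\rm in}(f,T)=\frac1{n+1}\,\mathbf E\sum_{i=1}^{n+1}[T_i-f(X_i)]^2,\qquad r_{\rm out}(f,\hat f)=\mathbf E[\hat f(X)-f(X)]^2. \tag{2}$$

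Here and below $(X,Y)$ is a new observation, independent of $D$.

Polynomial fitting on $\mathcal X=[0,1]$ shows how different the two problems look. Let $\mathcal P^q$ be the polynomials of degree at most $q$. Orthonormalize $1,x,x^2,\dots$ with respect to the empirical measure of the $n+1$ design points. If there are ties, complete the resulting vectors to a basis of $\mathbb R^{n+1}$. Denote by $Z_k$ and $\theta_k$, $k=0,\dots,n$, the coefficients of $(Y_i)$ and $(f(X_i))$ in this basis. Given the design, the $Z_k$ are uncorrelated, with means $\theta_k$ and variance $\varepsilon^2=\sigma^2/(n+1)$. The best least squares polynomial therefore has the conditional risk

$$R(\theta)=\min_{0\le q\le n}\Big\{\sum_{k>q}\theta_k^2+\varepsilon^2(q+1)\Big\}.\tag{3}$$

For Gaussian errors, Cao and Golubev (2005, Theorem 1) bound the conditional risk of Akaike's method by

$$\frac1{1-\alpha}\Big[R(\theta)+\frac{C\varepsilon^2}{\alpha}\Big],\qquad \alpha\in(0,1),\tag{4}$$

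with an absolute constant $C$. The geometry of the design plays no role in this bound.

For prediction the corresponding benchmark is

$$\mathcal R(f)=\min_{q\ge0}\Big\{\inf_{p\in\mathcal P^q}\int(f-p)^2\,d\mu+\varepsilon^2(q+1)\Big\}.\tag{5}$$

Akaike's polynomial does not mimic it. Even for $f=0$ and the uniform design, its prediction risk is infinite (see Section 4).

The usual remedy is to impose conditions under which the empirical norm and the norm of $L^2(\mu)$ are close; see Baraud (2002) and the discussion in Birgé (2004). For polynomials and the uniform design this leads to the restriction $q^2\le cn/\log n$ of Cohen, Davenport and Leviatan (2013). Leading constants tending to 1 are known for special structures, such as histograms (Arlot and Massart (2009)) and Gaussian covariates (Verzelen (2010)). Asymptotic equivalence results (Brown, Cai, Low and Zhang (2002), Reiß (2008)) require a regular design density.

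For an arbitrary $\mu$ and a *given* degree, the predictor of Forster and Warmuth (2002) satisfies a bound of the form (5) with $\sigma^2$ replaced by about $2(\sigma^2+\|f\|_\infty^2)$; see Mourtada, Vaškevičius and Zhivotovskiy (2021). Qian, Rakhlin and Zhivotovskiy (2024) obtain further design-free bounds from sequential algorithms, and stress that ordinary fixed design results do not yield such bounds. These works need no regularity of $f$ or of the noise, but they concern particular algorithms and do not preserve the fixed design constants.

Our main result is that, under mild regularity of $f$ and of the noise, the passage to prediction is almost free. With *every* fitting method $T$ we associate a predictor $\hat f_T$ such that

$$r_{\rm out}(f,\hat f_T)\le r_{\rm in}(f,T)+\frac Cn,\tag{6}$$

where $C$ depends neither on $T$ nor on $\mu$. Thus bounds such as (4) pass to the integrated risk together with their second order terms.

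Several ingredients of the construction have a history. A fictitious response at the new point is used by Vovk (2001), by Forster and Warmuth (2002), and in conformal prediction. Our two-point bound is a relative of the constrained risk inequality of Brown and Low (1996), but we use it to build an estimator rather than to prove a lower bound. Estimation by intersecting intervals appears in Goldenshluger and Nemirovski (1997). The preliminary estimator of Section 3.2 combines pairwise tests in the manner of Baraud, Birgé and Sart (2017) with the influence function of Catoni (2012).

Section 2 states the results and Section 3 proves them. Section 4 contains examples which explain the assumptions.

## 2. Oracle Inequalities

2.1. FROM FITTING TO PREDICTION. Let $P_x$ be the law of $Y$ given $X=x$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *pilot* consists of an estimator $g(x)$ of $f(x)$ and a probability measure $Q_x$ estimating $P_x$. Both may depend on all the data $D$.

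Fix $a>0$, $\gamma\in[0,1)$ and a point $x$. Let $D^i(x,y)$ be the sample $D$ with the pair $(x,y)$ inserted at the $i$th place, and put

$$t_x(y)=\frac1{n+1}\sum_{i=1}^{n+1}T_i\big(D^i(x,y)\big).\tag{7}$$

This is the value which $T$ would fit at $x$ if the response there were $y$. Denote by $\nu$ the image of $Q_x$ under $t_x$. For $z\in\mathbb R$ and a function $v$ with $\int v^2d\nu\le1$, define the nonnegative quantities $\rho,\eta,\zeta,B$ by

$$\begin{aligned}\rho^2&=\int(t-z)^2v^2(t)\,\nu(dt),& \eta^2&=2-2\int v\,d\nu,\\ \zeta&=\Big[\frac{(z-g(x))^2}{a}+a\eta^2-\frac{a\gamma}4\Big]_+,\qquad& B^2(z,v)&=\frac{\rho^2+\zeta^2}{1-\gamma}.\end{aligned}\tag{8}$$

Our predictor is

$$\hat f_T(x)=\sup_{z,v}\{z-B(z,v)\}.\tag{9}$$

A pair $(z,v)$ represents the hypothesis that $f(x)=z$ and that the fitted value at $x$ has density $v^2$ with respect to $\nu$. Each hypothesis asks for a prediction within $B(z,v)$ of $z$. It turns out that all these requests can be met at once.

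**Theorem 1.** *For every fitting method, every pilot, and all $f$ and $\mu$,*

$$(1-\gamma)\,r_{\rm out}(f,\hat f_T)\le r_{\rm in}(f,T)+\mathbf E\Big[\frac{(g(X)-f(X))^2}{a}+aH^2(Q_X,P_X)-\frac{a\gamma}4\Big]_+^2.\tag{10}$$

The proof does not use the additive structure (1), so the theorem also covers heteroscedastic and discrete responses.

To see its meaning, suppose that the errors have a density $\varphi$ with Fisher information $I=4\int[(\sqrt\varphi)'\,]^2$. The squared Hellinger distance between $\varphi$ and its shift by $u$ is at most $Iu^2/4$. If $\varphi$ is known, take for $Q_x$ its shift by $g(x)$, and put $a=2/\sqrt I$, $\gamma=0$. Then

$$r_{\rm out}(f,\hat f_T)\le r_{\rm in}(f,T)+I\,\mathbf E[g(X)-f(X)]^4.\tag{11}$$

The pilot enters through the fourth power of its error, so an accuracy of order $n^{-1/4}$ suffices for (6). For Gaussian errors the factor $I=\sigma^{-2}$ in (11) cannot be reduced (see Section 3.4).

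2.2. UNKNOWN NOISE DISTRIBUTION. We now construct a pilot which works for every design and does not use $\varphi$. We assume that an upper bound for $\|f\|_\infty$ and $\sigma$ is known, and choose the units so that

$$\|f\|_\infty\le1,\qquad\sigma\le1.\tag{12}$$

A *dictionary* is a countable set $\mathcal G$ of measurable functions with weights $w$ such that $\sum_{u\in\mathcal G}e^{-w(u)}\le1$. The regularity of $f$ is measured by

$$K_f(\delta)=\inf\{w(u):\ u\in\mathcal G,\ \|u-f\|_\infty\le\delta\}.$$

**Theorem 2.** *For every dictionary and $n\ge2$ there is a pilot, depending only on the dictionary and the data, with the following properties. Assume (12), let the errors have a density $\varphi$, and take $a=1$. Then, uniformly in $T$ and $\mu$:*

(i) *if $I<\infty$, then for $\gamma\in[0,1)$ and an absolute constant $C$*

$$(1-\gamma)\,r_{\rm out}(f,\hat f_T)\le r_{\rm in}(f,T)+C(1+I)^2\Bigg[\frac1n+\sum_{\substack{j\ge1\\ \gamma4^j\le C(1+I)}}\min\Big\{16^{-j},\frac{K_f(2^{-j})}{4^jn}\Big\}\Bigg];$$

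(ii) *for any $\varphi$ and $\gamma\in(0,1)$ there are $C_0,\delta_0>0$, depending only on $\varphi$ and $\gamma$, such that*

$$(1-\gamma)\,r_{\rm out}(f,\hat f_T)\le r_{\rm in}(f,T)+\frac{C_0[1+K_f(\delta_0)]}{n}.$$

Let $\mathcal F(\beta,L)$ be the set of functions on $[0,1]^d$ with $\|f\|_\infty\le1$ and with Hölder norm of order $\beta>0$ at most $L$. Put $s=d/\beta$. By Kolmogorov and Tikhomirov (1959), this set has a uniform $2^{-j}$-net with at most $\exp(A2^{js})$ elements, where $A=A(\beta,L,d)$. Give these elements the weight $A2^{js}+j$, for each $j\ge1$. Then $K_f(2^{-j})\le C2^{js}$ on $\mathcal F(\beta,L)$. For $s\ne2$, summation of the geometric series in (i) gives

$$(1-\gamma)\,r_{\rm out}(f,\hat f_T)\le r_{\rm in}(f,T)+C\psi_n,\qquad \psi_n=\frac1n\Big(\gamma+n^{-2/(2+s)}\Big)^{-(s/2-1)_+},\tag{13}$$

with $C=C(\beta,L,d,I)$. For $s=2$ the same bound holds with an additional factor $\log n$.

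Knowledge of $\beta$ and $L$ is not needed for (6). Enumerate the balls with rational $\beta$ and integer $L$, and unite their dictionaries, adding $l$ to the weights in the $l$th one. We call the result the *universal dictionary*. With it, Theorem 2 has two consequences.

- If $I<\infty$, a single conversion $T\mapsto\hat f_T$ satisfies (6) for all $\beta>d/2$ and all $L$.
- For every continuous $f$ and every noise density satisfying (12), the remainder is $O(1/n)$ with any prescribed leading constant greater than 1.

The opposite passage costs nothing. Given a predictor, let $T_i$ be its value at $X_i$ computed from the other $n$ observations. Then $r_{\rm in}=r_{\rm out}$. Hence, under the conditions of (6), the risk functions attainable in the two problems (2) are the same up to $C/n$. In particular, their minimax risks over any subset of $\mathcal F(\beta,L)$ differ by at most $C/n$, for every design law.

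2.3. OPTIMALITY OF THE CONVERSION. No other construction can improve the order of the remainder in (13).

**Theorem 3.** *Let the errors be $\mathcal N(0,1)$. There are $c,\gamma_0,n_0>0$, depending only on $\beta,L,d$, with the following property. For any $n\ge n_0$ and $\gamma\in[0,\gamma_0]$ there exist a design law and a fitting method $T$ such that*

$$\inf_{\hat f}\ \sup_{f\in\mathcal F(\beta,L)}\big\{(1-\gamma)\,r_{\rm out}(f,\hat f)-r_{\rm in}(f,T)\big\}\ge c\,\psi_n.$$

Thus, with leading constant 1, the price of prediction is of order $1/n$ for $\beta>d/2$ and of order $n^{-4\beta/(2\beta+d)}$ for $\beta<d/2$. The latter is the square of the usual minimax rate.

If $f$ is only bounded, the price is a constant factor, which can be computed exactly. Let

$$M(z)=e^{-z^2/2}\,\mathbf E\frac1{\cosh(zW)},\qquad W\sim\mathcal N(0,1).$$

**Theorem 4.** *Let the errors be $\mathcal N(0,\sigma^2)$, and let $\sigma$ and $b>0$ be given. For every fitting method $T$ there is a predictor $\hat f$ such that, for all $\mu$ and all $f$ with $\|f\|_\infty\le b$,*

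$$r_{\rm out}(f,\hat f)\le\frac{r_{\rm in}(f,T)}{M(b/\sigma)}.$$

*For $\mathcal X=[0,1]$ and any $n$, the statement is false with a smaller factor.*

2.4. POLYNOMIAL FITTING. We return to the benchmark (5). Besides (4), we use two published bounds for the risk conditional on the design. Both assume Gaussian errors, and $C$ is absolute in both.

Generalized cross-validation (GCV) minimizes $[1-(q+1)/(n+1)]^{-2}\sum_{k>q}Z_k^2$ over $1\le q\le(n+1)/4-1$. It does not use $\sigma$. Let $R^+(\theta)$ be the minimum in (3) over this range. By Theorem 6 of Cao and Golubev (2005), the risk of GCV is at most

$$\frac1{1-\alpha}\Big[R^+(\theta)+\frac{C[R^+(\theta)]^2}{\sigma^2}+\frac{C\varepsilon^2}\alpha\Big],\qquad\alpha\in(0,1).\tag{14}$$

The $Q$-aggregate is a data-driven convex combination of the least squares fits of degrees $0,\dots,n$. It uses $\sigma$, as does Akaike's method. By Theorem 3.1 of Bellec and Yang (2020), its risk is at most

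$$R(\theta)+C\varepsilon^2.\tag{15}$$

Let $\vartheta_k$ be the coefficients of $f$ in the orthonormal polynomials of the unknown law $\mu$. If $\mu$ has finite support, the sequence is continued by zeros.

**Theorem 5.** *Let $\mathcal X=[0,1]$, $n\ge7$, and assume (12). Let $\hat f_T$ be the predictor of Theorem 2 with the universal dictionary and $\gamma=0$. If $f\in\mathcal F(\beta,L)$ with $\beta>1/2$ and $I<\infty$, then the following bounds hold for every $\mu$, with $C=C(\beta,L,I)$.*

(i) *Let $1\ge h_0\ge h_1\ge\dots$ be a given filter with $h_k=0$ for $k>n$, and let $T$ have the coefficients $h_kZ_k$. Then*

$$r_{\rm out}(f,\hat f_T)\le\sum_{k\ge0}(1-h_k)^2\vartheta_k^2+\varepsilon^2\sum_{k\ge0}h_k^2+\frac Cn.$$

(ii) *If the errors are Gaussian and $T$ is Akaike's method or GCV, then*

$$r_{\rm out}(f,\hat f_T)\le\mathcal R(f)+C\sqrt{\mathcal R(f)/n}.$$

(iii) *If the errors are Gaussian and $T$ is the $Q$-aggregate, then*

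$$r_{\rm out}(f,\hat f_T)\le\mathcal R(f)+\frac Cn.$$

*If $f$ is merely continuous and $\gamma>0$ is used, then* (i) *and* (iii) *hold with the left-hand side multiplied by $1-\gamma$ and with $C=C(f,\varphi,\gamma)$.*

The design law here may be discrete or singular, and its density, if there is one, may vanish or be unbounded.

## 3. Proofs

The conversion rests on two elementary lemmas.

**Lemma 1.** *Let $z_\iota\in\mathbb R$ and $B_\iota\in[0,\infty]$ satisfy $|z_\iota-z_{\iota'}|\le B_\iota+B_{\iota'}$ for all indices $\iota,\iota'$, and let some $B_\iota$ be finite. Then $z^*=\sup_\iota(z_\iota-B_\iota)$ is finite and $|z^*-z_\iota|\le B_\iota$ for every $\iota$.*

*Proof.* By definition $z^*\ge z_\iota-B_\iota$. Since $z_{\iota'}-B_{\iota'}\le z_\iota+B_\iota$ for all $\iota'$, also $z^*\le z_\iota+B_\iota$. $\square$

**Lemma 2.** *Any two pairs in (8) satisfy $|z_1-z_2|\le B(z_1,v_1)+B(z_2,v_2)$.*

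*Proof.* Put $\Delta=|z_1-z_2|$ and $\bar\eta=\eta_1+\eta_2$. Norms and scalar products are those of $L^2(\nu)$. Since $\|v_i\|\le1$, we have $\|v_i-1\|\le\eta_i$. Hence

$$\langle v_1,v_2\rangle=\langle v_1-1,v_2-1\rangle+\langle v_1,1\rangle+\langle v_2,1\rangle-1\ge1-\bar\eta^2/2.$$

By the Cauchy–Schwarz inequality,

$$\Delta\langle v_1,v_2\rangle\le\int\big(|t-z_1|+|t-z_2|\big)|v_1v_2|\,d\nu\le\rho_1+\rho_2.$$

These two bounds give

$$(\rho_1+\rho_2)^2\ge\Delta^2(1-\bar\eta^2),\tag{16}$$

the case $\bar\eta>1$ being trivial.

Next, $(z_1-g(x))^2+(z_2-g(x))^2\ge\Delta^2/2$ and $\eta_1^2+\eta_2^2\ge\bar\eta^2/2$. If $\bar\eta^2\ge\gamma$, it follows that

$$\zeta_1+\zeta_2\ge\frac{\Delta^2}{2a}+\frac{a(\bar\eta^2-\gamma)}2\ge\Delta\sqrt{\bar\eta^2-\gamma}.$$

So in all cases

$$(\zeta_1+\zeta_2)^2\ge\Delta^2(\bar\eta^2-\gamma).\tag{17}$$

When (16) and (17) are added, $\bar\eta$ cancels. The triangle inequality in the plane then yields

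$$\sqrt{\rho_1^2+\zeta_1^2}+\sqrt{\rho_2^2+\zeta_2^2}\ge\sqrt{(\rho_1+\rho_2)^2+(\zeta_1+\zeta_2)^2}\ge\Delta\sqrt{1-\gamma}.\qquad\square$$

3.1. PROOF OF THEOREM 1. We first check that (9) is measurable in $(D,x)$. If $B(z,v)<\infty$, then $v\in L^2((1+t^2)\nu)$, and $B$ is continuous in $z$ and in the norm of this space. Step functions with bounded support, rational values and rational jump points are dense in it. Multiplying $v$ by a number slightly less than 1 before approximating preserves the constraint $\int v^2d\nu\le1$. Thus the supremum may be taken over rational $z$ and over those functions of a fixed countable family which satisfy the constraint.

Since $B(z,0)<\infty$, Lemmas 1 and 2 show that

$$|\hat f_T(x)-z|\le B(z,v)\quad\text{for all }(z,v).\tag{18}$$

Fix $D$ and $x$, and let $\nu'$ be the image of $P_x$ under $t_x$. Take $z=f(x)$, and let $v$ be the square root of the density of the absolutely continuous part of $\nu'$ with respect to $\nu$. A measurable map does not increase the Hellinger distance, so

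$$\eta^2=H^2(\nu,\nu')\le H^2(Q_x,P_x),\qquad\rho^2\le\int[t_x(y)-f(x)]^2P_x(dy).$$

Square (18) and integrate over $D$ and $x$. This gives (10) with $\mathbf E[t_X(Y)-f(X)]^2$ in place of $r_{\rm in}(f,T)$. Each $D^i(X,Y)$ is an i.i.d. sample of size $n+1$ whose $i$th design point is $X$. By (7) and Jensen's inequality, the last expectation is therefore at most $r_{\rm in}(f,T)$. $\square$

3.2. PROOF OF THEOREM 2. In this subsection $C$ denotes absolute constants. Put $m=\lfloor n/2\rfloor$, let $J\ge1$ be the least integer with $2^J\ge n^{1/4}$, and put $k=2^J$. The first $m$ observations are used for $g$ and the next $m$ for $Q$. The fitting method itself still uses all the data.

We begin by estimating $f$ at a single level of accuracy.

**Lemma 3.** *For every $\delta\in(0,1]$ there is an estimator $\hat u_\delta\in\mathcal G$, based on $m$ observations, such that for every $\mu$*

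$$\mathbf P\{|\hat u_\delta(X)-f(X)|>5\delta\}\le\frac{12K_f(\delta)}{m\delta^2}.$$

*Proof.* The function $\chi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ is odd and increasing. It satisfies $e^{\chi(z)}\le1+z+z^2/2$, because $(1+z+z^2/2)(1-z+z^2/2)\ge1$. For $u,u'\in\mathcal G$ put $s_i=\operatorname{sign}[u'(X_i)-u(X_i)]$ and

$$\Psi(u,u')=\sum_{i=1}^m\mathbf 1\{|u'(X_i)-u(X_i)|>4\delta\}\ \chi\Big(\frac{\delta s_i}2\Big[Y_i-\frac{u(X_i)+u'(X_i)}2\Big]\Big).$$

Then $\Psi(u',u)=-\Psi(u,u')$. Let $S(u)=\sup_{u'}\{\Psi(u,u')-w(u')\}$, and let $\hat u=\hat u_\delta$ be the first minimizer of $S(u)+2w(u)$ in a fixed enumeration. A minimizer exists, since $S(u)+2w(u)\ge w(u)$ and the sets $\{w\le c\}$ are finite.

We may assume that $K_f(\delta)<\infty$. Choose $u^*$ with $\|u^*-f\|_\infty\le\delta$ and $w(u^*)=K_f(\delta)$, and put $\lambda(u)=\mu\{|u-u^*|>4\delta\}$. Consider a term of $\Psi(u^*,u)$ with nonzero indicator. The argument of $\chi$ in it is at most $\delta(s_i\xi_i-\delta)/2$. Given $X_i$, the exponential of this term thus has mean at most

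$$1-\frac{\delta^2}2+\frac{\delta^2(\sigma^2+\delta^2)}8\le1-\frac{\delta^2}4.$$

Hence $\mathbf Ee^{\Psi(u^*,u)}\le e^{-m\delta^2\lambda(u)/4}$. It follows that the variable

$$V=\sup_u\{\Psi(u^*,u)+m\delta^2\lambda(u)/4-w(u)\}$$

satisfies $\mathbf Ee^V\le\sum_ue^{-w(u)}\le1$, and so $\mathbf EV\le0$. Clearly $-w(u^*)\le S(u^*)\le V$. By antisymmetry and the definition of $\hat u$,

$$\begin{aligned}m\delta^2\lambda(\hat u)/4&\le V+w(\hat u)+\Psi(\hat u,u^*)\le V+w(\hat u)+S(\hat u)+w(u^*)\\&\le V+S(u^*)+3w(u^*)\le2V+3K_f(\delta).\end{aligned}$$

Take expectations, and note that $|\hat u-f|>5\delta$ implies $|\hat u-u^*|>4\delta$. $\square$

The next step combines the levels.

**Lemma 4.** *There is an estimator $g$ with $|g|\le1$, based on $m$ observations, such that for every nondecreasing function $G\ge0$*

$$\mathbf E\,G(|g(X)-f(X)|)\le G(10/k)+\sum_{j=1}^JG(20\cdot2^{-j})\min\Big\{1,\frac{12\cdot4^jK_f(2^{-j})}m\Big\}.$$

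*Proof.* Let $A_0=[-1,1]$. For $1\le j\le J$ let $A_j$ be the closed interval with center $\hat u_{2^{-j}}(x)$ and radius $5\cdot2^{-j}$. To obtain $g(x)$, start from 0 and project successively onto $A_J,A_{J-1},\dots,A_0$.

Suppose that $A_0,\dots,A_j$ contain $f(x)$. After the projection onto $A_j$ the error is at most $10\cdot2^{-j}$, and the later projections do not increase it. So the error is at most $10/k$ if all the intervals contain $f(x)$. Otherwise it is at most $20\cdot2^{-j}$, where $j\ge1$ is the least index with $f(x)\notin A_j$. Lemma 3 bounds the probability that $f(X)\notin A_j$. $\square$

It remains to estimate the noise distribution. Write $e=g-f$ and

$$\omega(u)=\sup_{|z|\le u}H\big(\varphi,\varphi(\cdot+z)\big),\qquad\Omega(u)=u^2+\omega^2(u),\qquad G(u)=\Big[40\,\Omega(u)-\frac\gamma{12}\Big]_+^2.$$

**Lemma 5.** *There is an estimator $Q_x$, not depending on $\varphi$ or $\gamma$, such that*

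$$\mathbf E\big[e^2(X)+H^2(Q_X,P_X)-\gamma/4\big]_+^2\le C\big\{n^{-1}+G(1/k)+\mathbf E\,G(|e(X)|)\big\}.$$

*Proof.* Condition on the first $m$ observations. The residuals $Y_i-g(X_i)$, $m<i\le2m$, are i.i.d. with the density $\tilde\varphi(y)=\int\varphi(y+e(x))\,\mu(dx)$, whose second moment is at most 5. By the joint convexity of $H^2$,

$$H^2(\tilde\varphi,\varphi)\le\int\omega^2(|e|)\,d\mu,\qquad H\big(\tilde\varphi,\tilde\varphi(\cdot+z)\big)\le\omega(|z|).\tag{19}$$

Divide $[-k,k)$ into $2k^2$ cells of length $1/k$, and regard its complement as one outer cell. Let $p_l$ and $\hat p_l$ be the probabilities and the empirical frequencies of the cells. Define densities $\bar\varphi$ and $\hat\varphi$ by spreading these masses uniformly over the cells, the mass of the outer cell being spread over $[k,k+1]$. Let $Q_x$ have the density $\hat\varphi(\cdot-g(x))$.

*Bias.* On a bounded cell $A$, the constant $\sqrt{\bar\varphi}$ is the root mean square of $\sqrt{\tilde\varphi}$. The triangle inequality in $L^2(A)$ gives, for $y\in A$,

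$$\big[\sqrt{\tilde\varphi(y)}-\sqrt{\bar\varphi(y)}\big]^2\le k\int_A\big[\sqrt{\tilde\varphi(y)}-\sqrt{\tilde\varphi(y')}\big]^2dy'.$$

The outer cell contributes to $H^2(\bar\varphi,\tilde\varphi)$ at most twice its probability, hence at most $10/k^2$. By (19),

$$H^2(\bar\varphi,\tilde\varphi)\le k\int_{-1/k}^{1/k}\omega^2(|z|)\,dz+\frac{10}{k^2}\le10\,\Omega(1/k).\tag{20}$$

*Stochastic error.* Put $\Lambda=H^2(\hat\varphi,\bar\varphi)=\sum_l(\sqrt{\hat p_l}-\sqrt{p_l})^2$. If $mp_l\ge1$, then

$$\mathbf E(\sqrt{\hat p_l}-\sqrt{p_l})^4\le\frac{\mathbf E(\hat p_l-p_l)^4}{p_l^2}\le\frac{3(mp_l)^2+mp_l}{m^4p_l^2}\le\frac4{m^2}.$$

If $mp_l<1$, the same expectation is at most $\mathbf E(\hat p_l-p_l)^2\le m^{-2}$. By Minkowski's inequality,

$$\mathbf E\Lambda^2\le4(2k^2+1)^2/m^2\le C/n.\tag{21}$$

*Conclusion.* We have $H(Q_x,P_x)\le H(\hat\varphi,\bar\varphi)+H(\bar\varphi,\tilde\varphi)+H(\tilde\varphi,\varphi)+\omega(|e(x)|)$. With (19) and (20), this gives

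$$e^2(x)+H^2(Q_x,P_x)\le4\Lambda+40\,\Omega(1/k)+4\int\Omega(|e|)\,d\mu+4\,\Omega(|e(x)|).$$

Subtract $\gamma/12$ from each of the last three terms, take positive parts and square. Jensen's inequality for the integral term and (21) complete the proof. $\square$

*Proof of Theorem 2.* Theorem 1 and Lemmas 4 and 5 bound $(1-\gamma)r_{\rm out}-r_{\rm in}$ by

$$C\Big[\frac1n+G(10n^{-1/4})+\sum_{j\ge1}G(20\cdot2^{-j})\min\Big\{1,\frac{4^jK_f(2^{-j})}n\Big\}\Big].\tag{22}$$

If $I<\infty$, then $\Omega(u)\le(1+I)u^2$. Hence $G(u)\le1600(1+I)^2u^4$, and $G(u)=0$ when $480(1+I)u^2\le\gamma$. This proves (i).

For an arbitrary density, $\omega(u)\to0$ as $u\to0$, by the continuity of shifts in $L^2(\mathbb R)$. Given $\gamma>0$, choose $\delta_0\in(0,1)$ with $G(20\delta_0)=0$. Only the terms with $2^{-j}>\delta_0$ remain in the sum, and for them $K_f(2^{-j})\le K_f(\delta_0)$. The term $G(10n^{-1/4})$ vanishes for $n\ge\delta_0^{-4}$. Since $G\le C$ on $[0,10]$, (22) implies (ii). $\square$

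3.3. PROOF OF THEOREM 3. Take smooth bumps of height $b$ with disjoint supports of width $Cb^{1/\beta}$, where $C=C(\beta,L,d)$ is large enough. Their signed sums show that there are $b_0,c_1\in(0,1)$ with the following property. For each $b\le b_0$ and $N=\lceil c_1b^{-s}\rceil$ there are points $x_0,\dots,x_N$ such that, for any signs $\tau_1,\dots,\tau_N$, some $f\in\mathcal F(\beta,L)$ satisfies

$$f(x_0)=0,\qquad f(x_l)=b\tau_l,\quad l=1,\dots,N.\tag{23}$$

Suppose that $b^{2+s}\ge2/n$, so that $N\le2b^{-s}\le nb^2$. Let $\mu$ put the mass $1/(nb^2)$ on each of $x_1,\dots,x_N$ and the remaining mass on $x_0$. Draw the signs independently and uniformly. Let $T_i$ be the posterior mean of $f(X_i)$ given all $n+1$ observations.

Put $F=f(X)$, $F_1=\mathbf E(F\mid D,X)$ and $F_2=\mathbf E(F\mid D,X,Y)$, where the expectations include the signs. The prior mean of $r_{\rm out}$ is at least $\mathbf E(F-F_1)^2$. By symmetry, that of $r_{\rm in}$ equals $\mathbf E(F-F_2)^2$. Moreover $\mathbf E(F-F_1)^2\le\mathbf EF^2=N/n$. By the orthogonality of conditional expectations, the supremum in the theorem is at least

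$$\mathbf E(F_2-F_1)^2-\gamma N/n.\tag{24}$$

On the event $X=x_l$, $l\ge1$, we have

$$F_1=b\tanh U,\qquad F_2=b\tanh(U+bY),\qquad U=b\sum_{i\le n}Y_i\mathbf 1\{X_i=x_l\}.$$

Condition on this event and on the signs. Then $U$ has mean $\tau_l$ and variance at most $1+b^2\le2$, so $|U|\le3$ with probability at least $2/3$. Independently, $1\le|Y|\le2$ with probability bounded below by an absolute constant. When both events occur, $|F_2-F_1|\ge b^2/\cosh^2 5$. Since $\mathbf P\{X\ne x_0\}=N/(nb^2)$, expression (24) is at least $(c_2b^2-\gamma)N/n$, with an absolute $c_2\in(0,1)$. For $\gamma\le c_2b^2/2$ this is at least $c_1c_2b^{2-s}/(2n)$.

Put $\gamma_0=c_2b_0^2/2$ and $n_0=2b_0^{-2-s}$. If $s\le2$, choose $b=b_0$. If $s>2$, choose

$$b^2=\max\{2\gamma/c_2,\ (2/n)^{2/(2+s)}\}.$$

In both cases all the conditions on $b$ hold, and we obtain $c\psi_n$. $\square$

3.4. PROOF OF THEOREM 4. Let $t$ be the function (7) truncated to $[-b,b]$. Truncation can only bring it closer to $f(x)$. Let $\phi_z$ be the $\mathcal N(z,\sigma^2)$ density and put $\rho^2(z)=\int(t-z)^2\phi_z$. This is a continuous function of $z$.

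For $z_1,z_2\in[-b,b]$ put $\Delta=|z_1-z_2|$ and $\kappa=2\phi_{z_1}\phi_{z_2}/(\phi_{z_1}+\phi_{z_2})$. The substitution $y=(z_1+z_2)/2+\sigma y'$ gives $\int\kappa=M(\Delta/(2\sigma))$. The two integrals $\int\kappa^2/\phi_{z_i}$ are equal by symmetry, and their sum is $2\int\kappa$. By the Cauchy–Schwarz inequality,

$$\Delta\int\kappa\le\sum_{i=1}^2\int|t-z_i|\,\kappa\le[\rho(z_1)+\rho(z_2)]\Big(\int\kappa\Big)^{1/2}.$$

Since $M$ decreases on $[0,\infty)$, the radii $B(z)=\rho(z)/\sqrt{M(b/\sigma)}$ satisfy the condition of Lemma 1. Put $\hat f(x)=\sup_{|z|\le b}\{z-B(z)\}$. Then $M(b/\sigma)[\hat f(x)-f(x)]^2\le\rho^2(f(x))$. Integration as in Section 3.1 proves the upper bound.

For the lower bound, let $\mu$ be uniform on $N$ points at which $f$ takes independent equiprobable values $\pm b$. The method $T_i=b\tanh(bY_i/\sigma^2)$ is the posterior mean of $f(X_i)$ given $Y_i$. By symmetry its risk is the same for all these $f$, and equals

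$$b^2\int\frac{2\phi_b\phi_{-b}}{\phi_b+\phi_{-b}}=b^2M(b/\sigma).$$

The new point differs from $X_1,\dots,X_n$ with probability at least $1-n/N$. So every predictor has risk at least $b^2(1-n/N)$ for one of these functions. Let $N\to\infty$. $\square$

In this example the gap between the two risks approaches $b^2[1-M(b/\sigma)]$. Since $M(z)=1-z^2+O(z^4)$, the gap is equivalent to $b^4/\sigma^2$ as $b\to0$. Taking $g=0$ shows that the constant in (11) is the best possible.

3.5. PROOF OF THEOREM 5. The expectation of a minimum does not exceed the minimum of the expectations, and polynomials are dense in $L^2(\mu)$. Therefore

$$\mathbf E\sum_{k>q}\theta_k^2=\mathbf E\min_{p\in\mathcal P^q}\frac1{n+1}\sum_{i=1}^{n+1}[f(X_i)-p(X_i)]^2\le\inf_{p\in\mathcal P^q}\int(f-p)^2d\mu=\sum_{k>q}\vartheta_k^2.\tag{25}$$

This holds for all $q\ge-1$, with $\mathcal P^{-1}=\{0\}$ and $\theta_k=0$ for $k>n$. Allowing $q>n$ does not change the minimum in (3), so $\mathbf ER(\theta)\le\mathcal R(f)$. By Theorem 2, it remains to bound $r_{\rm in}$.

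(i) The conditional risk of $T$ is $\sum(1-h_k)^2\theta_k^2+\varepsilon^2\sum h_k^2$. With $h_{-1}=1$, summation by parts gives

$$\sum_{k\ge0}(1-h_k)^2\theta_k^2=\sum_{q\ge0}\big[(1-h_q)^2-(1-h_{q-1})^2\big]\sum_{k\ge q}\theta_k^2.$$

The brackets are nonnegative. Apply (25) and sum by parts again.

(ii) By Jackson's theorem, $f$ is within $C(q+1)^{-\beta}$ of $\mathcal P^q$ in the uniform norm. Hence, for every design,

$$R(\theta)\le Cn^{-2\beta/(2\beta+1)}\le Cn^{-1/2}.$$

Once $n$ is so large that this is at most $\sigma^2/4$, the minimizer in (3) satisfies $q+1\le(n+1)/4$, and so $R^+(\theta)\le R(\theta)+\varepsilon^2$. For the remaining $n$ we use $R^+(\theta)\le1+2\varepsilon^2$. In both cases

$$R^+(\theta)+C[R^+(\theta)]^2/\sigma^2\le R(\theta)+C'/n,$$

where $C'$ depends on $\beta$, $L$ and $I=\sigma^{-2}$. Thus (4) and (14) give, for both methods,

$$r_{\rm in}(f,T)\le\frac1{1-\alpha}\Big[\mathcal R(f)+\frac C{n\alpha}\Big].$$

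Since $\mathcal R(f)\ge\varepsilon^2$, we may take $\alpha=\frac12\sqrt{\varepsilon^2/\mathcal R(f)}\le\frac12$, and all terms of order $1/n$ are absorbed in $C\sqrt{\mathcal R(f)/n}$.

(iii) Take the expectation of (15).

Finally, Lipschitz functions bounded by 1 are dense in the unit ball of $C[0,1]$. For a continuous $f$ the universal dictionary therefore gives $K_f(\delta)<\infty$ for all $\delta>0$, and Theorem 2(ii) proves the last assertion. $\square$

## 4. Examples

In this section, three explicit calculations show why a conversion is needed and what the assumptions are for.

*Akaike's polynomial cannot be used as it stands.* Let $f=0$, let $\mu$ be uniform on $[0,1]$, and apply Akaike's method to $N\ge3$ observations with Gaussian errors. The coefficients $Z_k$ are independent of the design. With positive probability the degree $N-1$ is selected, and then $Z_{N-1}^2\ge2\sigma^2/N$. By Lagrange's formula, the squared leading coefficient of the last orthonormal polynomial is

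$$N\sum_{i=1}^N\prod_{j\ne i}(X_i-X_j)^{-2}\ge(X_1-X_2)^{-2},$$

which has infinite mean. On $\mathcal P^{N-1}$ the norm of $L^2[0,1]$ dominates a multiple of the leading coefficient. So the prediction risk is infinite, although the risk at the design points is $O(1/N)$ by (4).

*Boundedness of $f$ is not enough for Theorem 5.* Let $\mu$ put the mass $1/n$ on each of $n\ge2$ points, at which $f=\pm1$. Interpolation gives $\mathcal R(f)\le\sigma^2$. The new point is absent from the sample with probability $(1-1/n)^n\ge1/4$. Hence every predictor has risk at least $1/4$ for some choice of the signs. For $\sigma<1/2$, no bound $\mathcal R(f)+o(1)$ can hold uniformly over all designs and all $f$ with $\|f\|_\infty\le1$.

*The noise density cannot be dropped from Theorem 2(ii).* Let the errors be equiprobable signs, and take the functions (23) with $s>2$ and $b=(c_1/n)^{1/s}$ for large $n$, so that $N=n$. The method $T_i=Y_i-\operatorname{sign}Y_i$ has zero risk. For the uniform law on $x_1,\dots,x_n$, every predictor has maximal risk at least $b^2/4$. This is of order $n^{-2/s}$, which is much larger than $1/n$.

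We close with the limits of the results. All bounds are in expectation, and $\hat f_T$ is in general not a polynomial. The pilot of Theorem 2 is not computationally efficient, although Theorem 1 allows any other pilot in its place. At the boundary smoothness $\beta=d/2$, our upper and lower bounds differ by a factor $\log n$.
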